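# Saturation Breaks the Phase-Sum Relation: Optimal Waveforms for Tanh and ReLU MLPs on Modular Addition

Claude

*Autonomous unpublished manuscript*

## Abstract

MLPs trained on modular addition have periodic weights whose phases satisfy $\phi_{\rm out}\approx\phi_a+\phi_b$, and for tanh this has been observed modulo $\pi$. We ask whether optimality forces the relation, and prove that it does not. We describe the global minimizers of the training loss under the entrywise weight bound associated with AdamW, for large prime moduli $p$, with $n\gg p$ examples and $N\gg\log p$ neurons. For ReLU, and for tanh with small weights, almost all neurons are square waves, and a tanh neuron is shifted by $\pi$ exactly when its bias is positive. For tanh with a large weight bound, almost all neurons are close to **sawtooth waves that compute a carry bit**, with $\phi_{\rm out}\approx\phi_a+\phi_b\pm\pi/2$. Both waveforms come from one sharp margin inequality that holds for every monotone activation.

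## 1 Introduction

Networks that learn modular addition usually develop Fourier structure (Nanda et al., 2023). In a one-hidden-layer MLP, each neuron settles on one frequency, and its output phase is the sum of its two input phases (Gromov, 2023). Swaroop (2026) found that this relation survives a change of waveform, since ReLU MLPs trained with AdamW obey it with nearly square input weights. That study suggests that the relation is an optimal strategy across activations and that square waves are particular to ReLU. It leaves one observation unexplained: tanh neurons obey the relation only modulo $\pi$, and replacing their weights by ideal waves destroys the model.

To our knowledge, existing characterizations of optimal weights for this MLP require polynomial activations. Morwani et al. (2024) prove that maximum-margin quadratic networks of width at least $4(p-1)$, fitted to the full addition table, consist of cosines obeying the relation. Li et al. (2025) extend this to more summands. Also for quadratic activations, He et al. (2026) derive phase alignment from gradient flow, and Mohamadi et al. (2024) prove generalization under an entrywise weight bound. For ReLU, Swaroop (2026) and Wang et al. (2026) show that networks built from ideal waves are correct, without addressing optimality.

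**Contribution.** We determine the optimal waveforms and phases for ReLU, and for tanh in two regimes, without assuming any periodicity. The main tool is an inequality that bounds a neuron's margin using only the histogram of its input weights. For ReLU it favors two extreme values, which leads to square waves. For saturated tanh it favors evenly spread values, which leads to sawtooth waves and a phase offset of a quarter turn. Thus the phase-sum relation can fail at the optimum even modulo $\pi$.

## 2 Method

Let $p$ be an odd prime. A hidden neuron consists of input weights $u,v:\mathbb Z_p\to[-R,R]$, a bias $\beta\in[-B,B]$, and output weights $Rw$, where $w:\mathbb Z_p\to[-1,1]$. With activation $\sigma$ and width $N$, the logits are
$$L_c(a,b)=R\sum_{i=1}^N\sigma\big(u_i(a)+v_i(b)+\beta_i\big)\,w_i(c).$$
The training set is a uniformly random set of $n$ pairs $(a,b)$, labelled by $a+b\bmod p$. A *minimizer* is a global minimizer of the training cross-entropy subject to these bounds.

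The constraint comes from AdamW. Xie and Li (2024) consider full-batch AdamW with weight decay $\lambda$ on a $C^1$ loss, with momentum parameters $\beta_1\le\beta_2<1$ and nonincreasing step sizes whose sum diverges. They prove that if it converges, its limit is a KKT point of the loss under $\|\theta\|_\infty\le1/\lambda$. This is the case $R=B=1/\lambda$.

We use two ideal waves,
$$\operatorname{sq}(\theta)=\operatorname{sign}(\cos\theta),\qquad \operatorname{saw}(\theta)=2\left\{\frac{\theta}{2\pi}-\frac14\right\}-1,$$
where $\{x\}$ is the fractional part. The fundamental Fourier component of each is a positive multiple of $\cos\theta$.

A neuron is *$\eta$-close to $f\to g$ with offset $\delta$* if, for some $k\ne0$ and some $\phi_a,\phi_b$, the vectors $u/R$, $v/R$ and $w$ are within mean absolute deviation $\eta$ of
$$f\Big(\frac{2\pi ka}{p}-\phi_a\Big),\qquad f\Big(\frac{2\pi kb}{p}-\phi_b\Big),\qquad g\Big(\frac{2\pi kc}{p}-\phi_a-\phi_b-\delta\Big),$$
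respectively.

## 3 Results

**Theorem 1.** *There are absolute constants $R_0,C_0$ for which the following holds. Fix $R>0$ and $B\ge0$, and let $p\to\infty$ with $n/p\to\infty$ and $N/\log p\to\infty$. With probability tending to one, all but $o(N)$ neurons of every minimizer have the following form.*

1. *For ReLU, they are $o(1)$-close to Sq→Sq with offset $0$.*
2. *For tanh with $R\le1/4$ and $B>2R$, they have $|\beta|>2R$ and are $o(1)$-close to Sq→Sq. The offset is $0$ if $\beta<0$ and $\pi$ if $\beta>0$.*
3. *For tanh with $R\ge R_0$, they are $C_0R^{-1/3}$-close to Saw→Sq with offset $-\pi/2$.*

These offsets are the ones a DFT would measure. A mean absolute deviation of $\eta$ changes each normalized Fourier coefficient by at most $\eta$, and both waves have a strictly dominant fundamental. For small $\eta$ and large $p$, all three vectors therefore have dominant frequencies $\pm k$, and at $k$,
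$$\phi_{\rm out}-\phi_a-\phi_b=\delta+O(\eta+1/p)\pmod{2\pi}.$$
Reading the phases at $p-k$ reverses their signs. When frequencies are reported in $[1,p/2]$, case 3 appears as offsets near $\pm\pi/2$.

## 4 Idealized Model

The sawtooth solution is easiest to see at full saturation, where tanh becomes the sign function. For $x,y\in[0,1)$, the carry in the sum $x+y$ is
$$\mathbf 1[x+y\ge1]=x+y-\{x+y\}.$$
Take $x=\{ka/p\}$ and $y=\{kb/p\}$. The left side is a threshold neuron with sawtooth weights. The right side is a sawtooth in $a+b$, plus terms that involve only one input.

The best readout changes sign at the jump of this sawtooth. Each of the three waves then has its phase a quarter period away from a jump, and these displacements add up to the offset $3\pi/2\equiv-\pi/2$.

Sawtooth weights also occur in the hand-built networks of Huang and Li (2025), where a sine activation performs the modular reduction. Diaconis et al. (2014) apply additive combinatorics to a different extremal question about carries, namely which digit sets produce the fewest.

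### 4.1 Theoretical Analysis

Following the class-averaged margin of Morwani et al. (2024), define the *margin of a neuron* by
$$M=\mathbb E_{a,b}\big[\sigma(u(a)+v(b)+\beta)\,\widetilde w(a+b)\big],\qquad \widetilde w=w-\mathbb Ew.$$
All averages over residues are uniform. Let $M^*$ be the largest margin allowed by the weight bounds.

**Theorem 2.** *Let $\sigma$ be nondecreasing, and put $\omega(s)=\sup_x(\sigma(x+s)-\sigma(x))$ for $s\ge0$. For all real $u,v,\beta$ and all $|w|\le1$,*
$$|M|\le\frac{p+1}{4p}\;\mathbb E_{a,a'}\,\omega\big(|u(a)-u(a')|\big).$$
*For $\sigma=\operatorname{sign}$, a carry neuron attains equality for every odd prime $p$.*

For ReLU, $\omega(s)=s$, and the right side is largest when the weights are split between $\pm R$. For tanh, $\omega(s)=2\tanh(s/2)$. Once two weights are a few units apart, separating them further gains almost nothing, so a large range is best filled evenly. The inequality identifies the optimal margin in both cases.

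**Theorem 3.** *Fix $R$ and $B$, and let $p\to\infty$. For ReLU, $M^*\to R/4$. For tanh,*
$$\frac12-\frac{\ln2}{R}<\liminf M^*\le\limsup M^*\le\frac12-\frac{\ln2}{R}+\frac{\pi^2}{8R^2}.$$

To prove Theorem 1, we show that almost every neuron of a minimizer has margin $M^*-o(1)$, and then classify such neurons. Full proofs are in Appendix A.

### 4.2 Extraction

The Sq→Cos extraction of Swaroop (2026) keeps each neuron's frequency and phases, substitutes ideal waves, and sets the bias to zero. It gives zero margin on both ideal tanh solutions.

In case 2 it discards the bias, which is essential. For $x,y\in\{\pm1\}$ we have $\tanh(x+y)=\frac{\tanh2}{2}(x+y)$, so the extracted neuron is additive and has $M=0$.

In case 3, restoring a bias does not help. Any activation applied to two square waves is an additive function plus a multiple of their product. Averaged over $a+b=c$, the product is a triangle wave of phase $\phi_a+\phi_b$. This is orthogonal to an output wave shifted by $\pi/2$, so $M=o(1)$.

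## 5 Ablations

We can also measure the cost of restricting the input waveform. Call $u$ a *symmetric wave* if $u(a)=f(2\pi ka/p-\phi)$, where $f$ is even, $2\pi$-periodic and nonincreasing on $[0,\pi]$. This includes cosine, square and triangle waves of any amplitude.

**Proposition 4.** *A tanh neuron in which $u$ is a symmetric wave has $M\le1/\sqrt6+O(p^{-1/2})$, for all $v$, $\beta$ and $|w|\le1$.*

Since $1/\sqrt6<0.409$ and $\frac12-\frac{\ln2}{8}>0.413$, the sawtooth beats every symmetric wave when $R\ge8$ and $p$ is large.

## 6 Discussion

The results make two testable predictions. The two phase diagonals seen in tanh networks should correspond to the two signs of the effective bias. With weak enough weight decay, well-optimized tanh networks should instead show offsets near $\pm\pi/2$. Their input weights should then have a second harmonic about half as large as the fundamental, whereas a square wave has none.

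**Limitations.** We describe global minimizers for large primes and clean labels. We do not prove that training reaches them, and we ran no experiments. The ReLU networks of Swaroop (2026) have input amplitude about $0.45$ at $R=1$, so they are not at the optimum described here. Case 2 needs a looser bound on biases than on weights. We have not computed $R_0$, and the tanh range $1/4<R<R_0$, which includes that study's setting, remains open.

## 7 Conclusion

Under an entrywise weight bound, the optimal phase relation depends on the activation and on the size of the bound. ReLU and small-weight tanh neurons use square waves and obey the phase-sum relation modulo $\pi$. Saturated tanh neurons obtain a larger margin by computing carries, and they miss the relation by a quarter turn.

## Appendix A: Theoretical Proofs

### A.1 Framework and Definitions

**Setup.** Write $e(x)=e^{2\pi ix}$ and $\hat h(k)=\mathbb E_a\,h(a)e(-ka/p)$. Let $\|x\|$ be the distance from $x$ to the nearest integer. Since $a+b$ is independent of $a$ and also independent of $b$, an *additive* function $r(a)+r'(b)$ is orthogonal to $\widetilde w(a+b)$.

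If $|w|\le1$ and $\mathbb E\,wG\ge\mathbb E|G|-\eta$, then $\mathbb E\big[|G|\,|w-\operatorname{sign}G|\big]\le\eta$. Hence, for every $t>0$,
$$\mathbb E|w-\operatorname{sign}G|\le2\Pr(|G|\le t)+\eta/t.\tag{1}$$

We use Hoeffding's inequality, which also holds for sampling without replacement (Hoeffding, 1963). We also use three theorems on nonempty sets $A,A'\subseteq\mathbb Z_p$ (Nathanson, 1996, Chapter 2).

- **Cauchy–Davenport.** $|A+A'|\ge\min(p,|A|+|A'|-1)$.
- **Pollard.** If $r(x)$ counts the representations of $x$ in $A+A'$, then $\sum_x\min(r(x),t)\ge t\min(p,|A|+|A'|-t)$ for integers $1\le t\le\min(|A|,|A'|)$.
- **Freiman.** If $|A|<p/35$ and $|A+A|<2.4|A|-3$, then $A$ lies in an arithmetic progression with at most $|A+A|-|A|+1$ terms.

**Lemma 1.** *In the setting of Theorem 1, with probability tending to one, all but $o(N)$ neurons of every minimizer have $M\ge M^*-o(1)$.*

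*Proof.* Constants in this proof may depend on $R$ and $B$. Take a neuron of margin $M^*$, and form $N$ independent copies
$$u(ka+s),\qquad v(kb+t),\qquad\beta,\qquad w(kc+s+t),$$
with $k\neq0$, $s$ and $t$ uniform. For $c\ne a+b$, the residues $ka+s$, $kb+t$ and $k(c-a-b)$ are independent and uniform, the last among nonzero residues. Each copy therefore contributes $\frac{pR}{p-1}M^*$ in expectation to $L_{a+b}-L_c$. By Hoeffding's inequality and a union bound over $p^3$ triples, some choice of copies has every logit gap at least
$$\frac{pRN}{p-1}\Big(M^*-O\big(\sqrt{(\log p)/N}\big)\Big).\tag{2}$$

The function $\psi(x)=\ln(1+(p-1)e^{-x})$ is convex and strictly decreasing. The network just built has loss at most $\psi$ evaluated at (2).

For an arbitrary network, let $M_i^{\rm tr}$ be the margin of neuron $i$ with the average taken over the training set. Jensen's inequality, applied first over wrong classes and then over examples, shows that its loss is at least $\psi\big(\frac{pR}{p-1}\sum_iM_i^{\rm tr}\big)$. Every minimizer thus has $\frac1N\sum_iM_i^{\rm tr}\ge M^*-o(1)$.

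The quantity averaged in $M$ is bounded, and is Lipschitz in the neuron's parameters for the sup norm, uniformly in $p$. The parameters have an $\eta$-net of size $(O(1/\eta))^{3p+1}$. At each net point, $|M^{\rm tr}-M|>\eta$ has probability at most $2e^{-\Omega(n\eta^2)}$. Since $n/p\to\infty$, it follows that $\sup|M^{\rm tr}-M|\to0$ in probability.

The nonnegative numbers $M^*-M_i$ therefore have average $o(1)$, and Markov's inequality completes the proof. ∎

### A.2 The Margin Inequality

For $H:\mathbb Z_p\to\mathbb R$, put $\Gamma_H(d)=\max_c(H(c+d)-H(c))$. The level-set argument below is modelled on the usual proof of the one-dimensional Prékopa–Leindler inequality.

**Lemma 2.** *Partition $\mathbb Z_p$ into nonempty sets $C,C'$. There is a coupling of uniform elements $c\in C$, $c'\in C'$ and $d\in\mathbb Z_p\setminus\{0\}$ under which $H(c)-H(c')\le\Gamma_H(d)$ always holds.*

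*Proof.* List $C$ as $c_1,c_2,\dots$ in nonincreasing order of $H$, and $C'$ as $c'_1,c'_2,\dots$ in nondecreasing order of $H$. List the nonzero residues as $d_1,d_2,\dots$ in nonincreasing order of $\Gamma_H$.

By Cauchy–Davenport, $\{c_1,\dots,c_i\}-\{c'_1,\dots,c'_j\}$ has at least $i+j-1$ elements. Each is nonzero and has $\Gamma_H\ge H(c_i)-H(c'_j)$. Hence
$$H(c_i)-H(c'_j)\le\Gamma_H(d_{i+j-1}).$$

Shuffle $|C|-1$ red cards, $|C'|-1$ blue cards and one marker uniformly. Let $i-1$ and $j-1$ count the red and blue cards before the marker. Then $i$ and $j$ are each uniform, and so is $i+j-1$, which is the marker's position among the $p-1$ cards. ∎

For nonconstant $H$, take $C=\{H>\mathbb EH\}$ and $\gamma=|C|/p$. The lemma gives
$$\mathbb E|H-\mathbb EH|=2\gamma(1-\gamma)\,\mathbb E[H(c)-H(c')]\le2\gamma(1-\gamma)\,\mathbb E_{d\ne0}\Gamma_H(d).\tag{3}$$

**Proof of Theorem 2.** Let $H(c)=\mathbb E_b\,\sigma(u(c-b)+v(b)+\beta)$. Then $M=\mathbb E[w(H-\mathbb EH)]$, so $|M|\le\mathbb E|H-\mathbb EH|$, and we may assume $H$ is nonconstant. Comparing terms with the same $b$ gives
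$$\Gamma_H(d)\le\mathbb E_a\,\omega\big((u(a+d)-u(a))_+\big).$$
Now average over $d\neq0$. Since $\omega(0)=0$, at most one ordering of each pair $a,a'$ contributes, so
$$\mathbb E_{d\ne0}\Gamma_H(d)\le\frac{p}{2(p-1)}\,\mathbb E_{a,a'}\,\omega(|u(a)-u(a')|).$$
Substituting into (3) and using $2\gamma(1-\gamma)\le(p^2-1)/(2p^2)$ proves the bound.

For equality, take $\sigma=\operatorname{sign}$, $u(a)=v(a)=a$ for $0\le a<p$, and $\beta=\frac12-p$. Then $H(c)-\mathbb EH=(p-1-2c)/p$. With $w$ equal to its sign, both sides of the bound equal $(p^2-1)/(2p^2)$. ∎

### A.3 Sq→Sq

For $A,A'\subseteq\mathbb Z_p$, write $\Phi(A,A')=\mathbb E\,\widetilde w(a+b)\mathbf 1_A(a)\mathbf 1_{A'}(b)$. The product of the indicators equals $\operatorname{ReLU}(\mathbf 1_A+\mathbf 1_{A'}-1)$. Theorem 2 therefore gives
$$|\Phi(A,A')|\le\frac{p+1}{2p}\alpha(1-\alpha)\le\frac18+o(1),\tag{4}$$
where $\alpha$ is the density of either set.

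Two square waves of the same frequency convolve, up to $O(1/p)$, to a triangle wave of amplitude one and phase $\phi_a+\phi_b$. Its mean absolute value is $1/2$. So $\Phi=1/8+o(1)$ when $A,A'$ are the positive sets of the square waves and $w$ is the sign of the triangle wave.

The next lemma is the converse. Inverse theorems of this kind are known on compact connected groups (Tao, 2018; Christ and Iliopoulou, 2022). We derive the case we need on $\mathbb Z_p$ from Lemma 2.

**Lemma 3.** *Suppose $p\to\infty$ and $\Phi(A,A')\ge1/8-o(1)$. Then $\chi=2\cdot\mathbf 1_A-1$, $\chi'=2\cdot\mathbf 1_{A'}-1$ and $w$ are within mean absolute deviation $o(1)$ of square waves with a common nonzero frequency and offset zero.*

*Proof.* By (4), both sets have density $1/2+o(1)$. Define
$$G(c)=\mathbb E_b\,\chi(c-b)\chi'(b),\qquad\rho(d)=\mathbb E_a\,\chi(a)\chi(a+d),$$
and define $\rho'$ from $\chi'$ in the same way. The means of $G,\rho,\rho'$ are $o(1)$, and the hypothesis says $\mathbb E\,wG\ge1/2-o(1)$.

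We have $\Gamma_G(d)\le\mathbb E_a|\chi(a+d)-\chi(a)|=1-\rho(d)$, and likewise $\Gamma_G\le1-\rho'$. Apply (3) to $G$. The left side is at least $1/2-o(1)$, so $\gamma\to1/2$. Moreover, under the coupling, the nonnegative quantities
$$1-\rho(d)-\big(G(c)-G(c')\big),\qquad1-\rho'(d)-\big(G(c)-G(c')\big)$$
both have mean $o(1)$. In particular $\mathbb E|\rho-\rho'|=o(1)$.

Parseval's identity gives $\mathbb EG^2=\mathbb E\rho\rho'=\mathbb E\rho^2+o(1)$. All variables are bounded, so
$$1+\mathbb E\rho^2=\mathbb E\big(G(c)-G(c')\big)^2+o(1)\le2\,\mathbb E_{c\in C}G(c)^2+2\,\mathbb E_{c'\in C'}G(c')^2+o(1)=4\,\mathbb E\rho^2+o(1).$$
Hence $\mathbb E\rho^2\ge1/3-o(1)$.

Next let $Q(d)=(1+\rho(d))/2=\frac2p|A\cap(A-d)|+o(1)$. For fixed $s\in(0,1)$, Pollard's theorem for $A$ and $-A$ with $t=\lfloor sp/2\rfloor$ gives
$$\mathbb E\min(Q,s)\ge s-s^2/2-o(1).$$
On the other hand,
$$\int_0^1\mathbb E\min(Q,s)\,ds=\mathbb EQ-\tfrac12\mathbb EQ^2\le\tfrac13+o(1)=\int_0^1(s-s^2/2)\,ds+o(1).$$
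Every subsequential limit law of $Q$ therefore satisfies $\mathbb E\min(Q,s)=s-s^2/2$ for all $s$, and so is uniform on $[0,1]$. The same holds for
$$D(d)=1-Q(d)=\Pr_a\big(\chi(a+d)\ne\chi(a)\big).$$

The function $D$ is even and subadditive. Fix $0<s<1/40$ and let $K=\{D\le s\}$. Then $|K|=(s+o(1))p$, while $K+K=K-K\subseteq\{D\le2s\}$ has at most $(2s+o(1))p$ elements. By Freiman's theorem, some dilate $kK$ fills an interval up to $o(p)$ elements. Hence $k(K-K)$ contains every residue of absolute value at most $(s-o(1))p$. Subadditivity now gives, for every $d$,
$$D(d)\le2\|kd/p\|+2s+o(1).$$
Both $D$ and $2\|kd/p\|$ have mean $1/2+o(1)$, so their mean absolute difference is at most $4s+o(1)$.

Let $s\to0$ sufficiently slowly. Then $\rho$ and $\rho'$ are $o(1)$-close to $1-4\|kd/p\|$, whose $k$-th Fourier coefficient tends to $4/\pi^2$. Since $\hat\rho=|\hat\chi|^2$, both $|\hat\chi(k)|$ and $|\hat\chi'(k)|$ tend to $2/\pi$, the mean of $|\cos|$. By (1), applied with suitably shifted cosines, $\chi$ and $\chi'$ are $o(1)$-close to square waves of frequency $k$. Then $G$ is uniformly close to the corresponding triangle wave, and (1) shows that $w$ is close to its sign. ∎

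**From level sets to weights.** For a neuron, put $A_s=\{u>s\}$ and $A'_t=\{v>t\}$. The sets $A_s$ are nested, so
$$\mathbb E\big|u-R(2\cdot\mathbf 1_{A_s}-1)\big|=\frac1p\int_{-R}^R\big|\,|A_r|-|A_s|\,\big|\,dr.\tag{5}$$
The same identity holds for $v$. By Lemma 1, it suffices to classify sequences of neurons with $M\ge M^*-o(1)$.

**ReLU.** The identity $\operatorname{ReLU}(x+y)=\int\mathbf 1[x>s]\,\mathbf 1[y>-s]\,ds$ gives
$$M=\int\Phi(A_s,A'_{-s-\beta})\,ds.$$
The integrand vanishes unless $|s|\le R$ and $|s+\beta|\le R$, because otherwise one set is empty or all of $\mathbb Z_p$. By (4), $M\le(2R-|\beta|)_+/8+o(1)$. Square waves with $\beta=0$ attain $R/4-o(1)$, which proves the ReLU part of Theorem 3.

If $M\ge M^*-o(1)$, then $\beta\to0$ and the integrand tends to $1/8$ in measure on $[-R,R]$. By (4), the densities of $A_s$ and $A'_t$ tend to $1/2$ in measure. Choose $s=s(p)$ at which the integrand tends to $1/8$. Lemma 3 and (5) give case 1 of Theorem 1.

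**Tanh with small weights.** Up to an additive function, $\sigma(u+v+\beta)$ equals $\int_{-R}^u\int_{-R}^v\sigma''(s+t+\beta)\,dt\,ds$. Hence
$$M=\iint_{[-R,R]^2}\sigma''(s+t+\beta)\,\Phi(A_s,A'_t)\,ds\,dt\le\frac{J(\beta)}8+o(1),$$
where $J(\beta)=\iint_{[-R,R]^2}q(s+t+\beta)\,ds\,dt$ and $q=|\tanh''|$. The function $J$ is even, and
$$J'(\beta)=\int_0^{2R}\big(q(\beta+x)-q(\beta-x)\big)\,dx.$$

For $0<\beta,x\le2R$, put $\tau=\tanh(\beta+x)$ and $\nu=\tanh|\beta-x|$. Then $\tau>\nu\ge0$ and $\tau+\nu<2\max(\beta,x)\le1$. The last integrand is therefore
$$2(\tau-\nu)(1-\tau^2-\tau\nu-\nu^2)>0.$$
So $J'>0$ on $(0,2R]$, and every maximizer of $J$ on $[-B,B]$ has $|\beta|>2R$. At such a bias, $\sigma''(s+t+\beta)$ has the constant sign $-\operatorname{sign}\beta$ and is bounded away from zero. Square waves attain $J(\beta)/8-o(1)$ there, so $M^*\to\max J/8$.

If $M\ge M^*-o(1)$, then $\beta$ approaches the set of maximizers, and $-\operatorname{sign}(\beta)\Phi(A_s,A'_t)\to1/8$ in measure. As before, (4), (5) and Lemma 3 apply, now with $-\operatorname{sign}(\beta)w$ in place of $w$. Negating a square wave shifts its phase by $\pi$. This proves case 2. ∎

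### A.4 Saw→Sq

Throughout this section $\sigma=\tanh$, and implied constants are absolute.

**Lower bound.** Take $u(a)=v(a)=R(2a/p-1)$ for $0\le a<p$, with $\beta=0$ and $w(c)=\operatorname{sign}\sin(2\pi c/p)$. Put $t=c/p$. Separating the pairs with and without a carry gives, uniformly in $c$,
$$H(c)=(1-t)\tanh(2Rt)-t\tanh(2R(1-t))+O(1/p).$$
The main term is antisymmetric about $t=1/2$, and is at least $1-2t-(1-\tanh2Rt)$. Hence
$$\lim_{p\to\infty}M>\frac12-2\int_0^\infty(1-\tanh2Rt)\,dt=\frac12-\frac{\ln2}{R}.$$

**Upper bound.** Let $\kappa(s)=1/(1+e^s)$ and $\Delta=|u(a)-u(a')|$. Since $\omega=2-4\kappa$, Theorem 2 gives
$$M\le\tfrac12-\mathbb E\kappa(\Delta)+1/p.$$
As in Pólya's criterion for positive definiteness, write $\kappa(s)=\int_0^\infty\kappa''(\ell)(\ell-s)_+\,d\ell$ for $s\ge0$. Here $\kappa''>0$ on $(0,\infty)$.

Let $\mu_\ell$ be the density of $u(a)$ plus an independent uniform variable on $[0,\ell]$. It is supported on $[-R,R+\ell]$. The quantity $(\ell-\Delta)_+$ is the overlap of two intervals of length $\ell$, so
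$$\mathbb E(\ell-\Delta)_+=\ell^2\int\mu_\ell^2=\frac{\ell^2}{2R+\ell}+\ell^2E_\ell,\qquad E_\ell=\int_{-R}^{R+\ell}\Big(\mu_\ell-\frac1{2R+\ell}\Big)^2.$$
Now use $\frac1{2R+\ell}\ge\frac1{2R}-\frac{\ell}{4R^2}$, together with $\int_0^\infty\kappa''\ell^2\,d\ell=2\ln2$ and $\int_0^\infty\kappa''\ell^3\,d\ell=\pi^2/2$. We obtain
$$M\le\frac12-\frac{\ln2}R+\frac{\pi^2}{8R^2}+\frac1p-\int_0^\infty\kappa''(\ell)\,\ell^2E_\ell\,d\ell.\tag{6}$$
This completes the proof of Theorem 3.

By Lemma 1 and the strict lower bound, case 3 reduces to the following lemma.

**Lemma 4.** *Let $R$ exceed a sufficiently large absolute constant, and let $p\ge R^2$. Every neuron with $M\ge\frac12-\frac{\ln2}R$ is $O(R^{-1/3})$-close to Saw→Sq with offset $-\pi/2$.*

*Proof.* Put $\varepsilon=1/R$.

**The weights are evenly spread.** By (6), some $\ell\in[1,2]$ has $E_\ell=O(\varepsilon^2)$. By Cauchy–Schwarz, $\mu_\ell$ is within $O(\sqrt\varepsilon)$ in $L^1$ of the uniform density on $[-R,R+\ell]$.

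The distribution function $F(t)=\Pr_a(u(a)\le t)$ lies between $\int_{-\infty}^t\mu_\ell$ and $\int_{-\infty}^{t+2}\mu_\ell$. Thus, uniformly in $t$,
$$2F(t)-1=\operatorname{clip}(t/R)+O(\sqrt\varepsilon),\tag{7}$$
where clip truncates to $[-1,1]$. Exchanging the two inputs gives the same estimate for $v$.

Rank the residues from $0$ to $p-1$ in nondecreasing order of $u$, and set $X(a)=(\operatorname{rank}(a)+\frac12)/p$. Since $F(u(a)^-)\le X(a)\le F(u(a))$,
$$u(a)/R=2X(a)-1+O(\sqrt\varepsilon).\tag{8}$$

**The neuron is an average of carries.** Let $T$ be an independent variable with distribution function $(1+\tanh)/2$, so that $\tanh z=\mathbb E\operatorname{sign}(z-T)$. Put
$$Y=F(T-\beta-v(b)),\qquad S=1-2\{X(a)-Y\}.$$
Almost surely,
$$\operatorname{sign}(u(a)+v(b)+\beta-T)=\operatorname{sign}(X-Y)=2X-2Y+S.\tag{9}$$

For fixed $b$ and $T$, the variable $\{X-Y\}$ is uniform on the points $(j+\frac12)/p$. Hence $\mathbb ES=0$, $\mathbb E|S|\le1/2$ and $\mathbb ES^2\le1/3$. Discarding the additive terms in (9) gives $M=\mathbb E\,w(a+b)S$, so $\mathbb E(|S|-wS)=O(\varepsilon)$.

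The quantity $\sin2\pi(X-Y)=\sin\pi S$ has the sign of $S$ and modulus at most $\pi|S|$. Therefore
$$\mathbb E\,w(a+b)\sin2\pi(X-Y)\ge\mathbb E|\sin\pi S|-O(\varepsilon)\ge\frac2\pi-O(\varepsilon).$$

**One frequency dominates.** Put $\xi(a)=e(X(a))$ and $\zeta(b)=\mathbb E_T\,e(-Y)$. The last inequality reads
$$\operatorname{Im}\sum_j\hat\xi(j)\hat\zeta(j)\hat w(-j)\ge\frac2\pi-O(\varepsilon).\tag{10}$$
We have $\hat\xi(0)=0$ and $\sum_j|\hat\xi(j)\hat\zeta(j)|\le1$. For $j\ne0$, the bound $|w|\le1$ gives $|\hat w(j)|\le2/\pi+O(1/p)$.

It follows that some $k\ne0$ has $|\hat w(\pm k)|\ge2/\pi-O(\varepsilon)$. By Parseval's identity, every other coefficient satisfies
$$|\hat w(j)|^2\le1-8/\pi^2+O(\varepsilon)\le1/4.$$
Since $1/2<2/\pi$, inequality (10) forces $\sum_{j=\pm k}|\hat\xi(j)\hat\zeta(j)|\ge1-O(\varepsilon)$. By Cauchy–Schwarz, $\sum_{j\ne\pm k}|\hat\xi(j)|^2=O(\varepsilon)$.

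The values of $X$ are equally spaced, so $0=\mathbb E\xi^2=\sum_j\hat\xi(j)\hat\xi(-j)$. Hence $|\hat\xi(k)\hat\xi(-k)|=O(\varepsilon)$. Choose the sign of $k$ so that the first factor is the larger. It is then at least $1/2$, so $|\hat\xi(-k)|=O(\varepsilon)$. The terms of (10) with $j\ne k$ therefore total $O(\varepsilon)$, and
$$|\hat\xi(k)|,\ |\hat\zeta(k)|\ge1-O(\varepsilon).$$

Write $\hat\xi(k)=|\hat\xi(k)|e(-x)$ and $\hat\zeta(k)=|\hat\zeta(k)|e(-y)$. Using $1-\cos2\pi z\ge8\|z\|^2$, we obtain
$$\mathbb E\big\|X-(ka/p-x)\big\|^2=O(\varepsilon),\qquad\mathbb E\big\|(1-Y)-(kb/p-y)\big\|^2=O(\varepsilon).\tag{11}$$
The remaining term of (10) gives $\mathbb E_c\,w(c)\sin2\pi(kc/p-x-y)\ge2/\pi-O(\varepsilon)$. By (1) with $t=\sqrt\varepsilon$,
$$\mathbb E_c\big|w(c)-\operatorname{sign}\sin2\pi(kc/p-x-y)\big|=O(\sqrt\varepsilon).\tag{12}$$

**Both inputs are sawtooth waves.** If $z\in[0,1]$, $z'\in[\eta,1-\eta]$ and $\|z-z'\|<\eta$, then $|z-z'|<\eta$. Take $\eta=\varepsilon^{1/3}$. Each of $\{ka/p-x\}$ and $\{kb/p-y\}$ falls outside $[\eta,1-\eta]$ with probability $O(\eta)$. Markov's inequality applied to (11) thus gives
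$$\mathbb E\big|X-\{ka/p-x\}\big|=O(\eta),\qquad\mathbb E\big|1-Y-\{kb/p-y\}\big|=O(\eta).$$
By (8), $u/R$ is within mean absolute deviation $O(\eta)$ of $2\{ka/p-x\}-1$.

For $v$, estimate (7) and $\mathbb E|T|<\infty$ give
$$\mathbb E_b\Big|\operatorname{clip}\Big(\frac{v(b)+\beta}{R}\Big)-\big(2\{kb/p-y\}-1\big)\Big|=O(\eta).\tag{13}$$
The sawtooth has mean $O(1/p)$. The distribution function of $v/R$ is within $O(\sqrt\varepsilon)$ of that of a uniform variable $U$ on $[-1,1]$. So (13) implies $|\mathbb E\operatorname{clip}(U+\beta/R)|=O(\eta)$.

Direct integration shows that $|\mathbb E\operatorname{clip}(U+t)|$ equals $|t|-t^2/4$ for $|t|\le2$, and equals $1$ otherwise. Hence $\beta/R=O(\eta)$. Since $|v|\le R$, the clipped term in (13) can be replaced by $v(b)/R$.

**The phases.** In the convention of Section 2, the two sawtooth waves have $\phi_a=2\pi x-\pi/2$ and $\phi_b=2\pi y-\pi/2$. The square wave in (12) has $\phi_{\rm out}=2\pi(x+y)+\pi/2$. Therefore
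$$\phi_{\rm out}-\phi_a-\phi_b=\frac{3\pi}2\equiv-\frac\pi2\pmod{2\pi}.$$
This proves Lemma 4 and completes the proof of Theorem 1. ∎

### A.5 Symmetric Waves

**Proof of Proposition 4.** If $k=0$, then $M=0$. Otherwise, dilate all three indices so that $k=1$. Let $a_0$ be a residue nearest the peak of $u$. Ranking by distance from the peak, we can define $X$ so that $a$ and $2a_0-a$ have adjacent ranks for every $a\ne a_0$.

Identity (9) and the bound $\mathbb ES^2\le1/3$ hold for every tanh neuron and every fixed $T$. Put $h(a,b)=\operatorname{sign}(X(a)-Y)$. Let $\Pi_\pm$ be the orthogonal projections onto the mean-zero functions of $a\pm b$. These two spaces are orthogonal to each other and to all additive functions. Hence
$$\|\Pi_+h\|_2^2+\|\Pi_-h\|_2^2\le\mathbb ES^2\le\tfrac13.$$

The reflection $a\mapsto2a_0-a$ exchanges the two spaces, and it changes $h$ in at most two entries for each $b$. The two norms therefore differ by $O(p^{-1/2})$. It follows that
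$$\mathbb E\,\widetilde w(a+b)h(a,b)\le\|\Pi_+h\|_2\le\frac1{\sqrt6}+O(p^{-1/2}).$$
Averaging over $T$ completes the proof. ∎
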